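\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\Var}{\operatorname{Var}}

\title{Independence of Several Linear Statistics with Random Coefficients: the Geometric Distribution and a Die in Place of a Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Klebanov characterized the geometric distribution by the independence of two linear forms in two i.i.d.\ counts. One count is divided between the forms by thinning, and the other is given whole to a form chosen by a coin. We replace the coin by a die with $m$ faces and allow any finite number of thinned counts, with independent random vectors of thinning probabilities. For $m=3$ the geometric distribution can still be characterized, by two vectors distributed on an ellipse. For $m\ge4$ no choice of independent vectors works. For every $m$, the other distributions characterized in this way are exactly the negative binomial ones with shape less than one.
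\end{abstract}

\section{Introduction}\label{sec1}

Independence of linear forms is a classical source of characterizations of the normal law (see \cite{KLR}). Random coefficients were introduced into this subject in \cite{ZL}, and two forms whose scalar coefficients are all independent were studied in \cite{CG}. Dependent coefficients lead to the hyperbolic secant \cite{K1}, exponential \cite{KV} and geometric \cite{K2} distributions. The last result, due to Klebanov, has a simple description. Two independent identically distributed (i.i.d.) counts $X$ and $Y$ are put into two boxes. The whole of $Y$ goes to the first box with probability $p$ and to the second otherwise. The units of $X$ are placed one at a time, with the two probabilities interchanged. The contents of the boxes are independent exactly when the counts are geometric.

Can the coin which places $Y$ be replaced by a die? We have not found this question in the literature. We take $m$ boxes, give $Y$ to one of them at random, and try to make the contents independent by adding $n$ further counts, each thinned with its own random probability vector. Suppose these vectors are independent and the counts are geometric. For $m=3$ two further counts are necessary and sufficient, and with two the distribution of the vectors is unique. For $m\ge 4$ no number of counts is sufficient. The obstruction disappears if the vectors may be dependent, or if the geometric law is replaced by a negative binomial law with any shape below one. We determine, for every die, all the distributions that can be characterized. No moment conditions are imposed.

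Several tools come from earlier work. The reduction to a differential equation in Theorem \ref{th1} follows the idea of Lukacs \cite{L}. The product formula for Stieltjes transforms in the proof of Theorem \ref{th2} is due to Van Assche \cite{VA}; for its use with points on spheres see \cite{LP}. The polynomial $N$ in (\ref{eqN}) is, after rescaling the variables, that of Szeg\H{o} \cite{Sz}, and its treatment as a determinant is taken from Scott and Sokal \cite{SS}. They show that, for $m\ge3$ and $\beta>0$, the function $N^{-\beta}$ is completely monotone if and only if $\beta\ge1/2$. This is the closest earlier result to our impossibility theorem. Together with Theorem \ref{th1}, it excludes the case of exactly $m-1$ identically distributed vectors. For larger $n$, arbitrarily high negative powers of the variables multiply $1/N$, and we use a different argument, based on the curvature of the surface $N=0$.

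\section{Main results}\label{sec2}

Fix $m\ge2$ and positive numbers $p_1,\ldots,p_m$ with sum $1$. Let $\Delta\subset\R^m$ be the simplex of probability vectors, let $e_1,\ldots,e_m$ be its vertices, and put $\one=(1,\ldots,1)$. The die is a random vector $\varepsilon$ equal to $e_k$ with probability $p_k$. For $x\in\Delta$ and a non-negative integer $X$, let $x\circ X$ denote a multinomial vector with $X$ trials and probabilities $x$.

A \emph{scheme} is a finite family $A_1,\ldots,A_n$, $n\ge1$, of random vectors in $\Delta$. Let the observations $X_1,\ldots,X_n,Y$ be i.i.d.\ non-negative integer-valued random variables, not almost surely zero. Define the forms $L_1,\ldots,L_m$ by
\begin{equation}\label{eqL}
(L_1,\ldots,L_m)=A_1\circ X_1+\cdots+A_n\circ X_n+\varepsilon Y.
\end{equation}
The scheme, the die and the observations are independent of each other, and the $n$ thinnings are conditionally independent given all of them. The forms of \cite{K2} correspond to $m=2$, $n=1$ and $A_1=(p_2,p_1)$.

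For $r>0$, let $\NB(r)$ be the family of negative binomial distributions with probability generating functions
\[ \Bigl(\frac{a-1}{a-t}\Bigr)^r,\qquad a>1. \]
Thus $\NB(1)$ is the geometric family. A scheme \emph{characterizes} $\NB(r)$ if the forms (\ref{eqL}) are mutually independent exactly when the distribution of the observations belongs to $\NB(r)$. We begin with a criterion which involves the scheme only.

\begin{thm}\label{th1}
If the forms (\ref{eqL}) are independent, then the distribution of the observations belongs to $\NB(r)$ for some $r\in(0,1]$, and
\begin{equation}\label{eqC}
\Bigl(\sum_{k=1}^m p_kz_k^{-r}\Bigr)\,\E\prod_{j=1}^n(A_j\cdot z)^{-r}=\prod_{k=1}^m z_k^{-r\alpha_k},\qquad z\in(0,\infty)^m,
\end{equation}
where $\alpha_k\ge1$ and $\sum_k\alpha_k=n+1$. In particular, $n\ge m-1$. Conversely, a scheme satisfying (\ref{eqC}) for some $r>0$ and some real $\alpha_k$ characterizes $\NB(r)$.
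\end{thm}
\begin{proof}
Put $A_0=\varepsilon$ and let $\PP$ be the generating function of the observations. The joint generating function of the forms is
\[ \Phi(u)=\E\prod_{j=0}^n\PP(A_j\cdot u). \]
Write
\[ S=\sum_{j=0}^nA_{j1},\qquad b=\sum_{j=0}^n\E A_{j1}(1-A_{j1}),\qquad g=\PP'/\PP. \]
We have $\Var S\ge p_1(1-p_1)>0$, and $g>0$ on $(0,1)$. If the forms are independent, then $\partial_s\partial_t\log\Phi(s,t,\ldots,t)=0$. At $s=t\in(0,1)$ this reads
\[ b\,g'(t)-g^2(t)\Var S=0. \]
Hence $b>0$ and $(1/g)'=-1/r$, where
\begin{equation}\label{eqr}
r=b/\Var S.
\end{equation}
It follows that $\PP(t)=C(a-t)^{-r}$ with $a\ge1$. Since $\PP(1)=1$, we have $a>1$, and the distribution belongs to $\NB(r)$.

For any distribution in any family $\NB(r)$, the substitution $z=(a\one-u)/(a-1)$ turns $\Phi(u)$ into the left-hand side $\Psi(z)$ of (\ref{eqC}). So (\ref{eqC}) makes the forms independent for all of $\NB(r)$. No other distribution does so, because (\ref{eqr}) depends on the scheme and the die only. This proves the converse statement.

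Suppose again that the forms are independent. On the cube $1<z_k<a/(a-1)$ the function $\partial_k\log\Psi$ depends on $z_k$ only. On the diagonal it equals $-r\alpha_k/z_k$, where $\alpha_k=\sum_{j=0}^n\E A_{jk}$. As $\Psi(\one)=1$, we obtain (\ref{eqC}) on the cube, with $\sum_k\alpha_k=n+1$. With principal powers, both sides are holomorphic in the connected set
\[ \{\operatorname{Re}z_k>0\text{ for all }k\}\cup\{\operatorname{Im}z_k>0\text{ for all }k\}, \]
so they agree there. If $z_k=t<1$ and the other coordinates equal $1$, then $\Psi(z)\ge p_kt^{-r}$. Letting $t\to0$ gives $\alpha_k\ge1$.

Finally, suppose $r>1$. Take $0<\theta<\pi-\pi/r$ and
\[ z_1=\Bigl(\frac{p_1}{1-p_1}\Bigr)^{1/r}e^{i(\theta+\pi/r)},\qquad z_2=\cdots=z_m=e^{i\theta}. \]
The first factor in (\ref{eqC}) vanishes at this point and the right-hand side does not. Therefore $r\le1$.
\end{proof}

We turn to the geometric distribution. Put
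\begin{equation}\label{eqN}
N(z)=z_1\cdots z_m\sum_{k=1}^m\frac{p_k}{z_k}.
\end{equation}
For the smallest possible value $n=m-1$ all the $\alpha_k$ must equal $1$. Such a scheme therefore characterizes the geometric family if and only if
\begin{equation}\label{eqM}
\E\prod_{j=1}^{m-1}(A_j\cdot z)^{-1}=\frac1{N(z)}.
\end{equation}
For $m=2$ we have $N(z)=p_2z_1+p_1z_2$, and we recover the theorem of \cite{K2}.

Let $H\subset\R^m$ be the hyperplane orthogonal to the unit vector $(\sqrt{p_1},\ldots,\sqrt{p_m})$. Apply Cramer's rule to $\operatorname{diag}(z)$ in an orthonormal basis containing this vector. It shows that $N(z)$ is the determinant of the restriction of the quadratic form $\sum_kz_kw_k^2$ to $H$.

For $m=3$, let $W$ be uniform on the unit circle of $H$, and let $\nu$ be the distribution of $(W_1^2,W_2^2,W_3^2)$. It is carried by an ellipse inscribed in the triangle $\Delta$. For a fair die it is the uniform distribution on the inscribed circle.

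\begin{thm}\label{th2}
Let $m=3$. A scheme of two independent vectors $A_1,A_2$ characterizes the geometric family if and only if both vectors have distribution $\nu$.
\end{thm}
\begin{proof}
Let $f,\tilde f$ be an orthonormal basis of $H$, and define vectors $c,v,\tilde v$ by
\[ c_k=\tfrac12(f_k^2+\tilde f_k^2),\qquad v_k=\tfrac12(f_k^2-\tilde f_k^2),\qquad \tilde v_k=f_k\tilde f_k. \]
Then $\nu$ is the distribution of $c+v\cos\Theta+\tilde v\sin\Theta$, where $\Theta$ is a uniform angle. The determinant formula gives
\begin{equation}\label{eqQ}
N(z)=(c\cdot z)^2-(v\cdot z)^2-(\tilde v\cdot z)^2.
\end{equation}
We use the elementary integral
\begin{equation}\label{eqI}
\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{\lambda-\rho\cos\theta}=\frac1{\sqrt{\lambda^2-\rho^2}},\qquad\lambda>\rho\ge0.
\end{equation}
It shows that $\E(A\cdot z)^{-1}=N(z)^{-1/2}$ if $A$ has distribution $\nu$. Two independent copies of $A$ thus satisfy (\ref{eqM}).

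Conversely, let independent $A_1,A_2$ satisfy (\ref{eqM}). The quadratic form $N=p_1z_2z_3+p_2z_1z_3+p_3z_1z_2$ is non-degenerate, so $c,v,\tilde v$ is a basis of $\R^3$ by (\ref{eqQ}). Also $c\cdot\one=1$ and $v\cdot\one=\tilde v\cdot\one=0$. Hence
\[ A_j=c+\xi_{j1}v+\xi_{j2}\tilde v \]
with independent bounded random vectors $\xi_1,\xi_2$ in $\R^2$. For a unit vector $\omega\in\R^2$, define $y$ by $c\cdot y=0$ and $(v\cdot y,\tilde v\cdot y)=\omega$. At $z=\lambda\one-y$, with $\lambda$ large, (\ref{eqM}) becomes
\begin{equation}\label{eqG}
R_1(\lambda,\omega)R_2(\lambda,\omega)=\frac1{\lambda^2-1},\qquad R_j(\lambda,\omega)=\E\frac1{\lambda-\xi_j\cdot\omega}.
\end{equation}

We first show that $|\xi_j|\le1$. Let $U$ be uniform on $[0,1]$ and independent of $(\xi_1,\xi_2)$. For real $s,t<\lambda$,
\[ \frac1{(\lambda-s)(\lambda-t)}=\E\bigl(\lambda-Us-(1-U)t\bigr)^{-2}. \]
Apply this to both sides of (\ref{eqG}) and expand in powers of $1/\lambda$. The bounded variable $U\xi_1\cdot\omega+(1-U)\xi_2\cdot\omega$ has the same moments as $2U-1$, so it lies in $[-1,1]$ almost surely. Since $U$ takes values arbitrarily close to $0$ and to $1$, we get $|\xi_j\cdot\omega|\le1$ almost surely. A countable dense set of directions gives $|\xi_j|\le1$. By analyticity, (\ref{eqG}) now holds for all $\lambda>1$.

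The inequality between the arithmetic and geometric means yields
\[ R_1(\lambda,\omega)+R_2(\lambda,\omega)\ge2(\lambda^2-1)^{-1/2}. \]
On the other hand, by (\ref{eqI}) the average of $R_j$ over $\omega$ is
\[ \E(\lambda^2-|\xi_j|^2)^{-1/2}\le(\lambda^2-1)^{-1/2}. \]
So equality holds, and by continuity $R_1=R_2=(\lambda^2-1)^{-1/2}$ for all $\omega$ and all $\lambda>1$. Thus every projection $\xi_j\cdot\omega$ has the moments, and hence the distribution, of $\cos\Theta$. By the Cram\'er--Wold theorem, $\xi_j$ is uniform on the unit circle.
\end{proof}

The next theorem is our main result. It shows that Theorem \ref{th2} has no analog for a larger die, however many observations are used. In this theorem only, we relax two assumptions. The observations may have different means. Also, the non-negative coordinates of $A_j$ may have sum less than one, in which case each unit of $X_j$ is discarded with the remaining probability.

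\begin{thm}\label{th3}
Let $m\ge4$, let $A_1,\ldots,A_n$ be independent, and let $X_1,\ldots,X_n,Y$ be independent geometric variables with arbitrary positive means. Then the forms (\ref{eqL}) are not mutually independent.
\end{thm}
\begin{proof}
Suppose they are. We shall show that the factor contributed by the die vanishes on a curved surface, and that the other factors cannot be large enough there to compensate.

\emph{Step 1: the functional equation.} Put $V_0=\varepsilon$ and $V_j=A_j\,\E X_j/\E Y$ for $j\ge1$. These vectors are bounded. For small $s\in\mathbb C^m$, the joint generating function of the forms at $\one+s/\E Y$ equals $\prod_{j=0}^n\E(1-V_j\cdot s)^{-1}$. For $\operatorname{Im}w>0$ and $y\in\R^m$, define
\[ G_j(w,y)=\E\frac1{w-V_j\cdot y},\qquad F_k(w)=w^{n+1}\prod_{j=0}^nG_j(w,e_k). \]
Let $y\in(0,\infty)^m$ and take $s=y/w$. Independence of the forms gives
\begin{equation}\label{eqF}
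w^{n+1}\prod_{j=0}^nG_j(w,y)=\prod_{k=1}^mF_k(w/y_k)
\end{equation}
for large $|w|$, and hence in the whole upper half-plane.

By the theorems of Fatou and of F.\ and M.\ Riesz, a holomorphic map of the upper half-plane into itself has a finite vertical limit at almost every real point (see \cite{D}). This applies to both $-G_j(\cdot,e_k)$ and $1/G_j(\cdot,e_k)$. Therefore the limit $F_k(t+i0)$ is finite and non-zero for almost every real $t$.

\emph{Step 2: the surface.} For $y_1>\cdots>y_m>0$, the rational function $G_0(w,y)=\sum_kp_k/(w-y_k)$ has exactly one zero $\lambda(y)$ in $(y_2,y_1)$. This zero is simple, so $\lambda$ is real analytic. Denote by primes the derivatives in a direction $v\in\R^m$, and put $d_k=\lambda-y_k$ and $\tau_k=(\lambda'-v_k)/d_k$. Differentiating $\sum_kp_k/d_k=0$ once gives $\sum_kp_k\tau_k/d_k=0$. Differentiating again and using these two relations, we obtain
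\[ \lambda''\sum_{k=1}^m\frac{p_k}{d_k^2}=2\sum_{k=1}^m\frac{p_k}{d_k}\tau_k^2=2\sum_{k=2}^m\frac{p_k}{d_k}(\tau_k-\tau_1)^2. \]
Here $d_k>0$ for $k\ge2$. So $\lambda''>0$ unless all the $\tau_k$ are equal, and in that case $v$ is a linear combination of $\one$ and $y$.

Fix a point $y^0$ with $y^0_1>\cdots>y^0_m>0$. Since $m\ge4$, there is a two-dimensional plane through $y^0$ whose directions are orthogonal to $\one$ and $y^0$. Let $D$ be a small closed disc in this plane with center $y^0$. Then $\lambda''\ge\kappa$ on $D$, for some $\kappa>0$ and all unit directions in the plane. Below, $dy$ is the area measure on $D$.

\emph{Step 3: an upper bound.} Let $x$ range over a bounded set containing the values of all the $V_j$, and put $\varphi(y)=\lambda(y)-x\cdot y$. Then $|\varphi|\le M$ on $D$, with $M$ independent of $x$. Take polar coordinates $(\rho,\theta)$ centered at the point where $\varphi$ attains its minimum over $D$. Along each ray entering $D$, the derivative of $\varphi$ is non-negative at $\rho=0$, so $\partial_\rho\varphi\ge\kappa\rho$. Substituting $t=\varphi$ on each ray gives
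\[ \int_D\frac{dy}{|\varphi(y)+i\delta|}\le\frac{2\pi}{\kappa}\int_{-M}^M\frac{dt}{|t+i\delta|}\le C\log\frac1\delta,\qquad0<\delta<\tfrac12, \]
with $C$ independent of $x$. Put $x=V_j$ and take expectations. We get
\begin{equation}\label{eqU}
\int_DT_\delta(y)\,dy\le nC\log\frac1\delta,\qquad T_\delta(y)=\sum_{j=1}^n\bigl|G_j(\lambda(y)+i\delta,y)\bigr|.
\end{equation}

\emph{Step 4: a lower bound.} Each function $\lambda(y)/y_k$ is real analytic on $D$. It is not constant, because $\lambda$ is not affine there. Its gradient is thus non-zero almost everywhere, and the preimage of a null set has area zero. Put $w=\lambda(y)+i\delta$ in (\ref{eqF}) and let $\delta\to0$. By Step 1, for almost every $y\in D$ the right-hand side has a non-zero limit. But $G_0(w,y)=O(\delta)$. So for almost every $y$ there is $c(y)>0$ such that, for small $\delta$,
\[ T_\delta(y)^n\ge\prod_{j=1}^n|G_j(w,y)|\ge\frac{c(y)}\delta. \]
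Hence $T_\delta/\log(1/\delta)\to\infty$ almost everywhere on $D$. By Fatou's lemma this contradicts (\ref{eqU}).
\end{proof}

The independence of the vectors $A_j$ is essential in Theorem \ref{th3}. Let $\zeta$ be a standard complex Gaussian vector in $H+iH$, and put
\[ A=\bigl(|\zeta_1|^2,\ldots,|\zeta_m|^2\bigr)/|\zeta|^2. \]

\begin{thm}\label{th4}
For every $m\ge2$, the scheme $A_1=\cdots=A_{m-1}=A$ characterizes the geometric family.
\end{thm}
\begin{proof}
The variable $|\zeta|^2$ is independent of $A$ and has the gamma distribution with shape $m-1$ and scale $1$. For $s\in[0,\infty)^m$, the Gaussian integral and the determinant formula for $N$ give
\[ \frac1{N(\one+s)}=\E\exp\Bigl(-\sum_ks_k|\zeta_k|^2\Bigr)=\E\bigl(A\cdot(\one+s)\bigr)^{-(m-1)}. \]
By homogeneity, (\ref{eqM}) holds for all $z\in(0,\infty)^m$.
\end{proof}

We return to independent vectors. Among the distributions allowed by Theorem \ref{th1}, only the geometric ones are lost when $m\ge4$.

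\begin{thm}\label{th5}
Let $m\ge2$ and $0<r<1$. For all sufficiently large $n$ there is a scheme of $n$ i.i.d.\ vectors which characterizes $\NB(r)$.
\end{thm}
\begin{proof}
Put $\gamma=r(1+1/n)/m$, so that $0<\gamma\le r$, and let
\[ h(z)=\Bigl(\sum_kp_kz_k^{-r}\Bigr)^{-1/n}\prod_kz_k^{-\gamma}. \]
It is enough to find a random vector $A$ in $\Delta$ with $\E(A\cdot z)^{-r}=h(z)$. Indeed, $n$ independent copies of $A$ then satisfy (\ref{eqC}).

Since $r<1$, we can choose $\vartheta\in(\pi/2,\pi)$ with $r\vartheta<\pi/2$. If $w_k\ne0$ and $|\arg w_k|\le\vartheta$ for all $k$, then
\begin{equation}\label{eqS}
\operatorname{Re}\sum_kq_kw_k^{-r}\ge\cos(r\vartheta)\sum_kq_k|w_k|^{-r},\qquad q\in\Delta.
\end{equation}
So $h$ is holomorphic at these points. By (\ref{eqS}) and the inequality between the means, it satisfies $|h(w)|\le C\prod_k|w_k|^{-r/m}$ there. Let $\mathcal C$ be the contour formed by the two rays $\arg w=\pm\vartheta$, oriented upwards. Define
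\[ K(x)=\frac1{(2\pi i)^m}\int_{\mathcal C^m}e^{x\cdot w}h(w)\,dw,\qquad x\in(0,\infty)^m. \]
This function is real, by symmetry under conjugation. The bound on $h$ justifies Fubini's theorem and Cauchy's formula in each variable, which give
\begin{equation}\label{eqK}
\int_{(0,\infty)^m}e^{-x\cdot z}K(x)\,dx=\frac1{(2\pi i)^m}\int_{\mathcal C^m}\frac{h(w)\,dw}{\prod_k(z_k-w_k)}=h(z)
\end{equation}
for $z\in(0,\infty)^m$.

We claim that $K>0$ when $n$ is large. Replacing $w_k$ by $w_k/x_k$, we find
\[ K(x)=I_n(q)\Bigl(\sum_kp_kx_k^r\Bigr)^{-1/n}\prod_kx_k^{\gamma-1},\qquad q_k=\frac{p_kx_k^r}{\sum_lp_lx_l^r}, \]
where
\[ I_n(q)=\frac1{(2\pi i)^m}\int_{\mathcal C^m}\Bigl(\sum_kq_kw_k^{-r}\Bigr)^{-1/n}\prod_ke^{w_k}w_k^{-\gamma}\,dw. \]
By (\ref{eqS}), the sum in parentheses lies in the right half-plane, and its modulus is between $\cos(r\vartheta)\min_k|w_k|^{-r}$ and $\max_k|w_k|^{-r}$. So for fixed $w$ the integrand tends to $\prod_ke^{w_k}w_k^{-r/m}$ as $n\to\infty$, uniformly in $q\in\Delta$. For all $n$ and $q$, its modulus is at most a constant times the integrable function
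\[ \prod_ke^{|w_k|\cos\vartheta}(1+|w_k|)(1+|w_k|^{-r}). \]
By dominated convergence and Hankel's formula, $I_n(q)\to\Gamma(r/m)^{-m}>0$ uniformly on $\Delta$. This proves the claim.

The function $K$ is homogeneous of degree $r-m$. In (\ref{eqK}) write $x=\rho y$ with $\rho>0$ and $y\in\Delta$, and integrate over $\rho$. We obtain
\[ h(z)=\Gamma(r)\int_\Delta(y\cdot z)^{-r}K(y)\,dy_1\cdots dy_{m-1}. \]
Since $h(\one)=1$, the function $\Gamma(r)K$ is a probability density on $\Delta$. A vector $A$ with this density has the required property.
\end{proof}

The coefficients in \cite{K2} take finitely many values. Our last theorem shows that this is possible only for a coin, and only for the geometric distribution.

\begin{thm}\label{th6}
Let $A_1,\ldots,A_n$ take finitely many values, with arbitrary dependence between them. If the forms (\ref{eqL}) are independent, then $m=2$ and the observations are geometric.
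\end{thm}
\begin{proof}
By Theorem \ref{th1}, relation (\ref{eqC}) holds with $0<r\le1$. Put $z_k=t$ and set the other coordinates equal to $1$. Then
\[ t^{r\alpha_k}\bigl(p_kt^{-r}+1-p_k\bigr)\,\E\prod_{j=1}^n(1-A_{jk}+A_{jk}t)^{-r}=1. \]
The left-hand side is a finite sum of terms $t^\sigma J(t)$, with $J$ analytic at $0$ and $J(0)>0$. Each value of the scheme contributes the two exponents $r(\alpha_k-l)$ and $r(\alpha_k-l-1)$, where $l$ is the number of indices $j$ with $A_{jk}=1$. If some exponent were not an integer, the smallest such exponent would have a positive coefficient in the expansion at $t=0$, which is impossible. So all the exponents are integers. It follows that $r=1$ and that each $\alpha_k$ is an integer.

Clearing denominators in (\ref{eqC}), we see that $N$ divides a product of linear forms. Hence $N$ is itself a product of $m-1$ linear forms. It has degree one in each variable, so these forms involve disjoint sets of variables. No $z_k$ divides $N$, so each set has at least two elements. Thus $2(m-1)\le m$, that is, $m=2$.
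\end{proof}

\section{Conclusions}

For every die and every scheme, either no distribution of the i.i.d.\ observations makes the forms (\ref{eqL}) independent, or the scheme characterizes one family $\NB(r)$. Theorems \ref{th1}--\ref{th6} give the complete list of the values of $r$ which occur. It depends on the number of faces, but not on their probabilities.
\begin{center}
\begin{tabular}{l|ccc}
Vectors $A_1,\ldots,A_n$ & $m=2$ & $m=3$ & $m\ge4$\\ \hline
with finitely many values & $r=1$ & none & none\\
independent & $0<r\le1$ & $0<r\le1$ & $0<r<1$\\
arbitrary & $0<r\le1$ & $0<r\le1$ & $0<r\le1$
\end{tabular}
\end{center}

The same table holds in the setting of \cite{KV}, with positive i.i.d.\ observations $\Lambda_0,\ldots,\Lambda_n$, ordinary multiplication in place of thinning, and gamma distributions with shape $r$ in place of $\NB(r)$. To see this, let the counts be Poisson with random means $\Lambda_j$. Then $\Phi(u)$ is the Laplace transform of $\varepsilon\Lambda_0+\sum_{j\ge1}A_j\Lambda_j$ at $\one-u$.

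For $m\ge4$, the least number of independent vectors needed to characterize $\NB(r)$ tends to infinity as $r\uparrow1$. Otherwise a weak limit of such schemes would satisfy (\ref{eqC}) with $r=1$, contrary to Theorem \ref{th3}. We have not determined the rate of this growth.

\end{document}
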